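# The barrier variation and the number of steps along the central path in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of following the central path of a bounded linear program from the analytic center until the logarithmic barrier has increased by $\Delta$. Results of Gonzaga and Cardia imply that $O(\Delta)$ short steps suffice in any dimension. We show that this bound can be improved by a factor of order $\sqrt{\ln\Delta}$, and by no more. The Mizuno–Todd–Ye algorithm needs $O(\Delta/\sqrt{\ln\Delta})$ iterations, and there are problems on which every polygonal trajectory that stays within a fixed factor of the path has $\Omega(\Delta/\sqrt{\ln\Delta})$ segments. We also disprove the conjecture of Gonzaga and Cardia on the superlinear convergence of their primal-only predictor-corrector algorithm, and modify that algorithm so that it attains the optimal bound.

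## 1 Introduction

The complexity of path following algorithms is usually expressed through the number $n$ of variables. Near the analytic center $\theta$ of a polytope another measure is natural. When a deep cut is added to the polytope, as in the cutting plane methods of [6], the new center is a point $x(\bar\alpha)$ on a central path of the old polytope. The depth of the cut can be measured by the variation $\Delta=p(x(\bar\alpha))-p(\theta)$ of the logarithmic barrier.

Gonzaga and Cardia [8, Lemmas 3.7 and 4.3] showed that, after an initial phase of bounded length, each primal short step raises the barrier by at least an absolute constant. So $O(\Delta)$ steps suffice, whatever the dimension and the data. We ask whether longer steps can improve this bound, and by how much.

The other estimates known to us involve further parameters. Nesterov and Nemirovski [11] bound the length of the primal path through the variations of both the barrier and the penalty parameter, and Dvurechensky and Nesterov [5] give related bounds for self-concordant functions. Vavasis and Ye [13] and Monteiro and Tsuchiya [10] bound the curved parts of the path through $n$ and a condition number. Allamigeon, Dadush, Loho, Natura and Végh [2] use $n$ and the straight line complexity. Our upper bound borrows an idea from [2], as explained in Section 3.

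Central paths with many turns were built by Deza, Nematollahi, Peyghami and Terlaky [4], and paths that need exponentially many segments by Allamigeon et al. [1, 3]. These results are not stated in terms of $\Delta$. A rough count with the parameters of [1] suggests a number of segments within a power of $\ln\Delta$ of $\Delta$. This does not decide whether the linear bound can be improved.

Gonzaga and Cardia also proposed a primal-only algorithm with long steps. They conjectured that the proximity after its corrector step tends to zero, which would make it superlinearly convergent. Nesterov and Tunçel [12] later obtained superlinear convergence for a different one-sided method, whose neighborhood shrinks with the duality gap.

We prove the following results, all for the logarithmic barrier on a bounded feasible set.

- In the parameter $\ln\alpha$, the central path leaving a neighborhood of $\theta$ is almost exactly straight outside a set of measure $O(\Delta/\ln\Delta)$ (Theorem 3.3).
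- Started at $\theta$, the Mizuno–Todd–Ye algorithm reaches the parameter $\bar\alpha$ in $O(\Delta/\sqrt{\ln\Delta})$ iterations, with an absolute constant (Theorem 4.3).
- For each fixed $\Gamma$ there are problems on which every polygonal trajectory through the sets $\{x\le\Gamma x(\alpha)\}$ has $\Omega(\Delta/\sqrt{\ln\Delta})$ segments. For polynomial arcs the same bound holds for the sum of the degrees (Theorem 5.4). The examples use repeated inequalities, and we claim nothing about methods that leave these sets.
- The conjecture of [8] is false. With any fixed number of correctors per iteration, the primal-only algorithm converges only linearly on a problem with two variables (Theorem 6.2). With occasional extra centering steps it attains the bound $O(\Delta/\sqrt{\ln\Delta})$ on every problem (Theorem 6.3).

We use the notation of [8]. The vector of ones is $e$, and $X=\operatorname{diag}(x)$. Products, quotients, logarithms and inequalities of vectors are taken by components. The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $P_A$ is the orthogonal projection onto the null space $\mathcal N(A)$. For an index set $N$, the vector $z_N\in\mathbb R^n$ agrees with $z$ on $N$ and vanishes elsewhere. Constants in $O(\cdot)$ are absolute unless we say otherwise.

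## 2 Definitions and known properties

Consider the problem

$$\min\{c^Tx;\ x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb R^n;\ Ax=b,\ x\ge0\}.$$

We assume that $\mathcal X$ is bounded and contains a positive vector, and that the cost is not constant on $\mathcal X$. A *dual slack* is a vector $s\in c+\mathcal R(A^T)$. An *interior pair* consists of a positive $x\in\mathcal X$ and a positive dual slack.

**Central points.** Let $p(x)=-\sum_i\ln x_i$. For $\alpha\ge0$, the central point $x(\alpha)$ minimizes $\alpha c^Tx+p(x)$ on $\mathcal X$, and $\theta=x(0)$. For $\alpha>0$, the vector $s(\alpha)=x(\alpha)^{-1}/\alpha$ is a dual slack, and $c^Tx(\alpha)$ exceeds the optimal value by at most $n/\alpha$. We set $r=\|P_{A\Theta}\Theta c\|>0$.

Throughout, $\bar\alpha$ is a target parameter and $\Delta\ge2$ is a number such that

$$p(x(\bar\alpha))-p(\theta)\le\Delta .$$

**Proximity.** Define

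$$\bar h(x,\alpha)=P_{AX}(e-\alpha Xc),\qquad \delta(x,\alpha)=\|\bar h(x,\alpha)\|,\qquad \delta(x,s,\alpha)=\|\alpha xs-e\|.$$

The *centering step* replaces $x$ by $x(e+\bar h(x,\alpha))$. We use the following facts from [7] and [8, Section 3].

- The number $\delta(x,\alpha)$ is the minimum of $\delta(x,s,\alpha)$ over all dual slacks.
- If $\delta(x,\alpha)<1$, the minimizing slack is positive, and the centering step gives a positive point with proximity at most $\delta(x,\alpha)^2$.
- We have $P_{A\Theta}e=0$ and $\delta(\theta,\alpha)=r\alpha$.

**Lemma 2.1** *Let $(x,s)$ be an interior pair with $\delta(x,s,\alpha)\le\beta\le1/2$, and let $z$ be either $x/x(\alpha)$ or $s/s(\alpha)$. Then $1-\beta\le z_i\le(1+\beta)/(1-\beta)$ for all $i$, and $\|z-e\|\le3\beta$.*

*Proof.* Let $z'$ be the other quotient, and write $zz'=e+\omega$ with $\|\omega\|\le\beta$. The vectors $z-e$ and $z'-e=(\omega-(z-e))/z$ are orthogonal. By the Cauchy–Schwarz inequality,

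$$\|(z-e)/\sqrt z\|\le\|\omega/\sqrt z\|\le\beta/\sqrt{\min_i z_i}.$$

Looking at the smallest component gives $\min_i z_i\ge1-\beta$. The same holds for $z'$, and so $z_i\le(1+\beta)/(1-\beta)$. Finally, $\|z-e\|\le\beta\sqrt{\max_i z_i/\min_i z_i}\le3\beta$. □

**Trajectories.** Given $\Gamma\ge1$, let $\mathcal U(\alpha)=\{x\in\mathcal X;\ x\le\Gamma x(\alpha)\}$. A *$\Gamma$-trajectory to $\bar\alpha$* is a continuous curve in $\bigcup_{\alpha\ge0}\mathcal U(\alpha)$ that starts in $\mathcal U(0)$ and ends in $\mathcal U(\bar\alpha)$. By Lemma 2.1, for $\Gamma=3$ the convex set $\mathcal U(\alpha)$ contains every $x$ with $\delta(x,\alpha)\le1/2$.

**The logarithmic parameter.** For $t\in\mathbb R$ let $\alpha_t=\exp t$, $x_t=x(\alpha_t)$, $s_t=s(\alpha_t)$, and

$$L_t=\mathcal N(AX_t),\qquad P_t=P_{AX_t},\qquad u_t=P_te,\qquad \delta_t=\|u_t\|.$$

Differentiating the optimality conditions gives (see [8, Lemma 3.8])

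$$\frac{dx_t}{dt}=-x_tu_t,\qquad \frac{d\,p(x_t)}{dt}=\delta_t^2,\qquad \frac{d\,c^Tx_t}{dt}=-\frac{\delta_t^2}{\alpha_t}.\tag{1}$$

The vector $P_t(x_ts)$ is the same for all dual slacks $s$, and $L_t=S_t\,\mathcal N(A)$. Hence, for all $t$ and $t'$,

$$P_t\frac{x_t}{x_{t'}}=\frac{\alpha_{t'}}{\alpha_t}u_t,\qquad e-\frac{x_{t'}}{x_t}\in L_t,\qquad L_{t'}=S_{t'}S_t^{-1}L_t.\tag{2}$$

The next lemma is a variant of Lemmas 2.3 and 3.7 of [8].

**Lemma 2.2** *We have $\delta_t\ge r\alpha_t/(1+r\alpha_t)$, and the function $t\mapsto1/(1+\delta_t)$ is Lipschitz with constant $1$.*

*Proof.* Let $q=\theta/x_t-e\in L_t$. Then $P_{A\Theta}q=\alpha_tP_{A\Theta}\Theta c$, so $\|q\|\ge r\alpha_t$. The equality $e^T(x_t/\theta-e)=0$ reads $\sum_i q_i/(1+q_i)=0$. Therefore

$$\frac{\|q\|^2}{1+\|q\|}\le\sum_i\frac{q_i^2}{1+q_i}=e^Tq=u_t^Tq\le\delta_t\|q\|,$$

which proves the first statement.

For the second, note that $\delta_t=\alpha_t\max\{c^Th/\|h/x_t\|;\ 0\ne h\in\mathcal N(A)\}$. By (1), the derivative of $\ln\|h/x_t\|$ is at most $\delta_t$ in absolute value. Hence $|d\delta_t/dt|\le\delta_t(1+\delta_t)$, and the statement follows. □

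## 3 The straight parts of the central path

Let $\bar t=\ln\bar\alpha$. Fix an interval $\mathcal I=[t_0,\bar t\,]$ of length $T$, and set

$$D=D_0+T+2\Delta,$$

where $D_0$ is any sufficiently large constant. By (1), $\int_{\mathcal I}\delta_t^2\,dt\le\Delta$. If $r\alpha_{t_0}$ is a fixed positive number, Lemma 2.2 then gives $T=O(\Delta)$, so that $D$ has the order of $\Delta$.

**Monotonicity.** Vavasis and Ye [13] showed that the variables cannot grow along the path by more than a factor $n$. We need a version in which $n$ does not appear.

**Lemma 3.1** *Let $t\le t'$ be in $\mathcal I$, and let $\ell=\ln(x_t/x_{t'})$. Then*

i) $\|\ell\|\le D$;

ii) $x_{t'}\le Dx_t$ *and* $s_{t'}\le Ds_t$;

iii) $\sum_{i:\,\ell_i\ge2}\ell_i\le D$.

*Proof.* By (1), $\ell$ is the integral of $u$ over $[t,t']$. So $\|\ell\|\le\sqrt{T\Delta}\le D$ and $0\le e^T\ell\le\Delta$. Also by (1),

$$e^T\Big(\frac{x_{t'}}{x_t}-e\Big)=\alpha_tc^T(x_{t'}-x_t)\le0,\qquad e^T\Big(\frac{x_t}{x_{t'}}-e\Big)=\alpha_{t'}c^T(x_t-x_{t'})\le\frac{\alpha_{t'}}{\alpha_t}\Delta .$$

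With $\varphi(z)=z-1-\ln z$, it follows that

$$\sum_i\varphi\Big(\frac{x_{t',i}}{x_{t,i}}\Big)\le\Delta,\qquad \sum_i\varphi\Big(\frac{x_{t,i}}{x_{t',i}}\Big)\le\frac{\alpha_{t'}}{\alpha_t}\Delta .$$

Now $\varphi(z)\ge\max\{0,z/2-1\}$ and $s_{t'}/s_t=(\alpha_t/\alpha_{t'})\,x_t/x_{t'}$. This proves (ii), with the factor $2\Delta+2\le D$. If $\ell_i\ge2$, the $i$th term of the first sum is at least $\ell_i/2$, which proves (iii). □

**Stages.** Fix an index $i$. For $j=1,2,\dots$, cut $\mathcal I$ at the first $t$, if there is one, for which $s_{t,i}=D^{-j}s_{t_0,i}$. We call the resulting closed intervals the *stages* of $i$, and number them from $0$. By Lemma 3.1(ii),

$$D^{-j-1}\le s_{t,i}/s_{t_0,i}\le D^{-j+1}\qquad\text{on stage }j.\tag{3}$$

Let $\nu(\tau)$ be the number of stages of length at least $\tau$, counted over all indices. During a long stage $x_{t,i}$ decreases roughly like $1/\alpha_t$, and this raises the barrier. The logarithmic gain in our bounds comes from choosing the meaning of "long" well.

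**Lemma 3.2** *There exists $\tau\in[D^{1/4},D^{1/2}]$ such that $\tau\,\nu(\tau)\le8D/\ln D$.*

*Proof.* Let $w=\ln D$; we may assume $D^{1/4}\ge6w$. Suppose that the index $i$ has $k\ge1$ stages of length at least $D^{1/4}$, with total length $T_i$.

Across such a stage $J$, the slack $s_{t,i}$ falls by a factor of at most $D$, so $-\ln x_{t,i}$ increases by at least $|J|-w$. The rest of $\mathcal I$ consists of at most $k+1$ intervals. Across each of them $-\ln x_{t,i}$ decreases by at most $w$, by Lemma 3.1(ii). Hence

$$\ln(x_{t_0,i}/x_{\bar t,i})\ge T_i-3kw\ge T_i/2\ge2 .$$

By Lemma 3.1(iii), the numbers $T_i$ add up to at most $2D$. So the integral of $\nu$ over $[D^{1/4},D^{1/2}]$ is at most $2D$. The integral of $8D/(\tau\ln D)$ over this interval equals $2D$, and the lemma follows. □

**Cells.** Fix this $\tau$, and let $\nu=\nu(\tau)\le D$ and $H=8\tau$. The points $g_j=t_0+jH$ divide $\mathcal I$ into closed *cells* of length $H$, except that the last one may be shorter.

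The next proof uses an idea of [2]. While the variables stay split into two groups that scale at different rates, the singular values that couple the groups move in one direction. A small change in the splitting can undo only a few of these moves. We record the singular values through the inertia of a quadratic form, and keep all estimates independent of $n$.

**Theorem 3.3** *The cells can be classified as straight or curved so that the following hold.*

i) *The number of curved cells is $O(D/(H\ln D))$.*

ii) *For each $t$ in a straight cell there is an index set $N$ with $|N|\le D$ such that, with $E=\operatorname{diag}(e_N)$,*

$$\|u_t-e_N\|\le1/D,\qquad \|P_tE-EP_t\|\le1/D .$$

*Proof.* Call a stage *long* if its length is at least $\tau$. Let $N(t)$ be the set of indices that have a long stage containing $t$, and let $B(t)$ be its complement. Then $|N(t)|\le\nu$.

An index is *exceptional* for a cell if one of its long stages has an endpoint in that cell. Let $m_j$ be the number of exceptional indices for the cell starting at $g_j$. Each endpoint lies in at most two cells, so $\sum_jm_j\le4\nu$.

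Let $J$ be a union of consecutive cells, and let $t,t'\in J$ with $t'\ge t+H$. If $i$ is exceptional for none of these cells, there are two cases.

- The interval $J$ lies in one long stage of $i$. Then $i\in N(\cdot)$ throughout $J$.
- The interval $J$ meets no long stage of $i$. Then $i\in B(\cdot)$ throughout $J$, and $(t,t')$ contains at least eight cuts of $i$.

In these two cases, (3) gives respectively

$$s_{t',i}/s_{t,i}\ge D^{-2}\quad(i\in N),\qquad s_{t',i}/s_{t,i}\le D^{-6}\quad(i\in B).\tag{4}$$

*Classification of the cells.* Consider the quadratic form $Q_t(z)=\|z_{N(t)}\|^2-\|z_{B(t)}\|^2$ on $L_t$. Let $\rho(t)$ be the largest dimension of a subspace on which it is positive definite. Then $0\le\rho(t)\le\nu$.

For a cell of full length, take such a subspace at $g_j$ and require its vectors to vanish at the exceptional indices. This lowers the dimension by at most $m_j$. Multiplication by $s_{g_{j+1}}/s_{g_j}$ maps the result into $L_{g_{j+1}}$, by (2), and $Q_{g_{j+1}}$ is positive definite on the image, by (4). Thus

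$$\rho(g_{j+1})\ge\rho(g_j)-m_j .$$

The decreases of the sequence $\rho(g_j)$ add up to at most $4\nu$, so its increases add up to at most $5\nu$.

Call a cell *quiet* if it has full length, $m_j=0$ and $\rho(g_{j+1})=\rho(g_j)$. At most $9\nu+1$ cells are not quiet. Call a cell *straight* if it is quiet and has two quiet neighbors, and *curved* otherwise. There are at most $27\nu+5$ curved cells, and (i) follows from Lemma 3.2.

*The commutator.* Let $t$ lie in a straight cell, and let $[t^-,t^+]$ be the union of this cell and its neighbors. The sets $N$ and $B$ are constant on this interval, and $\rho(t^-)=\rho(t^+)$. Write $P=P_t$, $u=u_t$ and $\zeta=D^{-4}$.

Take a subspace of $L_{t^-}$ of dimension $\rho(t^-)$ on which $Q_{t^-}$ is positive definite. Take a subspace of $L_{t^+}$ of codimension $\rho(t^+)$ on which $Q_{t^+}\le0$. Let $V$ and $W$ be their images in $L_t$ under the scalings in (2). By (4),

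$$\|v_B\|\le\zeta\|v_N\|\quad(v\in V),\qquad \|w_N\|\le\zeta\|w_B\|\quad(w\in W).$$

So $V\cap W=\{0\}$, and $L_t=V\oplus W$ by counting dimensions. We also have $|v^Tw|\le2\zeta\|v\|\|w\|$. For $z=v+w$ this gives

$$\|Ez-v\|^2=\|w_N-v_B\|^2\le\zeta^2(\|v\|^2+\|w\|^2)\le\frac{\zeta^2}{1-2\zeta}\|z\|^2 .$$

Hence $\|(I-P)EP\|\le2\zeta$. With respect to $L_t\oplus L_t^\perp$, the matrix $EP-PE$ has only two nonzero blocks, namely $(I-P)EP$ and minus its transpose. Therefore

$$\|PE-EP\|\le2D^{-4}.\tag{5}$$

*The vector $u$.* We cannot apply (5) to $e$, whose norm is $\sqrt n$. We use instead

$$y=e-\frac{x_t}{x_{t^-}},\qquad z=e-\frac{x_{t^+}}{x_t},\qquad y'=\varepsilon_+\Big(\frac{x_t}{x_{t^+}}-e\Big),$$

where $\varepsilon_+=\alpha_t/\alpha_{t^+}$. Let also $\varepsilon_-=\alpha_{t^-}/\alpha_t$. Both numbers are at most $\exp(-H)\le D^{-7}$. By (2),

$$Py=(1-\varepsilon_-)u,\qquad Pz=z,\qquad Py'=(1-\varepsilon_+)u .$$

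Lemma 3.1 and the inequality $|\exp\lambda-1|\le\max\{1,\exp\lambda\}|\lambda|$ show that $y$, $z$ and $y'$ have norms at most $D^2$. Together with (4), they also give $\|y'_B\|\le D^{-5}$. On $N$, the components of $x_t/x_{t^-}$ and $x_{t^+}/x_t$ are at most $D^{-5}$, again by (4). Since $|N|\le D$, both $y_N$ and $z_N$ are within $D^{-4}$ of $e_N$.

Write $\approx$ for equality up to a vector of norm $O(D^{-2})$. Using (5),

$$(1-\varepsilon_-)u_N=EPy\approx Py_N\approx Pz_N\approx EPz=z_N\approx e_N,$$

$$(1-\varepsilon_+)u_B=(I-E)Py'\approx Py'_B\approx0 .$$

Thus $\|u-e_N\|=O(D^{-2})$, which is at most $1/D$ when $D_0$ is large. □

The curved cells can be crossed cheaply with short steps. The following count is the Cauchy–Schwarz estimate for the length of the path, as in [11].

**Lemma 3.4** *Let $c_0\in(0,1]$, and let $t_0<t_1<\dots<t_K\le\bar t$ satisfy $t_{k+1}-t_k\ge c_0/(1+\delta_{t_k})$ for $k<K$. Then $K\le2(T+\sqrt{T\Delta})/c_0$, and the number of $k<K$ with $t_k$ in a curved cell is $O(D/(c_0\sqrt{\ln D}))$.*

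*Proof.* The intervals $J_k=[t_k,\ t_k+c_0/(1+\delta_{t_k})]$ do not overlap. By Lemma 2.2, $1+\delta_t\ge(1+\delta_{t_k})/2$ on $J_k$, so $\int_{J_k}(1+\delta_t)\,dt\ge c_0/2$. For any measurable $S\subset\mathcal I$,

$$\int_S(1+\delta_t)\,dt\le|S|+\sqrt{|S|\Delta}.$$

For the first bound take $S=\mathcal I$. For the second take the union of the curved cells and their right neighbors, which has measure $O(D/\ln D)$. □

## 4 The predictor-corrector algorithm

We run the algorithm of Mizuno, Todd and Ye [9] from the analytic center. If $r\bar\alpha\le1/4$, then $\delta(\theta,\bar\alpha)\le1/4$ and there is nothing to do.

**Algorithm 4.1** *Given $\bar\alpha>1/(4r)$. Set $x=\theta$ and $\alpha=1/(4r)$, and take the dual slack $s$ with $\delta(x,s,\alpha)=1/4$.*

REPEAT

- Predictor: solve $s\,d_x+x\,d_s=-xs$ with $d_x\in\mathcal N(A)$, $d_s\in\mathcal R(A^T)$.
- Increase $\lambda$ from $0$ until the triple $(x+\lambda d_x,\ s+\lambda d_s,\ \alpha/(1-\lambda))$ has proximity $1/2$ or parameter $\bar\alpha$. Replace $(x,s,\alpha)$ by this triple.
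- Corrector: solve the same system at the new pair with right-hand side $e/\alpha-xs$, and take a full step.

UNTIL $\alpha=\bar\alpha$.

From proximity at most $1/2$, the corrector returns an interior pair with proximity at most $1/4$ [7, 9]. Hence the primal steps form a polygonal $3$-trajectory to $\bar\alpha$, with two segments per iteration.

**Lemma 4.2** *Let $(x,s)$ be an interior pair with $\delta(x,s,\alpha_t)\le1/4$. Suppose that $\|u_t-e_N\|\le\varepsilon$ and $\|P_tE-EP_t\|\le\varepsilon$ for some index set $N$, where $E=\operatorname{diag}(e_N)$. Then the predictor satisfies*

$$\alpha_t\|d_xd_s\|\le81\varepsilon^2+30\varepsilon .$$

*Proof.* Divide the primal vectors by $x_t$ and the dual vectors by $s_t$, keeping their names, and drop the subscript $t$. We must bound $\|d_xd_s\|$. Now $x-e$ and $d_x$ lie in $L$, while $s-e$ and $d_s$ lie in $L^\perp$. By Lemma 2.1, the components of $x$ and $s$ lie in $[3/4,5/3]$, and $\|x-e\|,\|s-e\|\le1$.

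Let $B$ be the complement of $N$, and set $f=d_x+x_N$ and $g=d_s+s_B$. Then $sf+xg=0$, and

$$(I-P)f=(I-P)(e_N-u)+(EP-PE)(x-e),$$

$$Pg=P(u-e_N)+(EP-PE)(s-e).$$

Both vectors have norm at most $2\varepsilon$. With $\mu=\max\{\|f\|,\|g\|\}$, this gives $|f^Tg|\le4\varepsilon\mu$. On the other hand,

$$-f^Tg=\sum_i\frac{s_i}{x_i}f_i^2=\sum_i\frac{x_i}{s_i}g_i^2\ge\frac9{20}\mu^2 .$$

So $\mu\le9\varepsilon$. The result follows from $d_xd_s=fg-fs_B-x_Ng$. □

**Theorem 4.3** *If $p(x(\bar\alpha))-p(\theta)\le\Delta$ and $\Delta\ge2$, then Algorithm 4.1 stops after $O(\Delta/\sqrt{\ln\Delta})$ iterations.*

*Proof.* Let $t_k$ be the value of $\ln\alpha$ at the start of iteration $k$. By Lemma 2.2, $\delta_t\ge1/5$ on $\mathcal I=[t_0,\bar t\,]$. So $T\le25\Delta$, and $D$ has the order of $\Delta$.

Along the predictor,

$$\frac{\alpha}{1-\lambda}(x+\lambda d_x)(s+\lambda d_s)-e=\alpha xs-e+\frac{\lambda^2}{1-\lambda}\,\alpha\,d_xd_s .$$

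Consider any iteration but the last. It has $t_{k+1}-t_k=-\ln(1-\lambda)$, and for every $\varepsilon$ allowed in Lemma 4.2,

$$\frac{\lambda^2}{1-\lambda}(81\varepsilon^2+30\varepsilon)\ge\frac14 .$$

We can always take $N=\emptyset$ and $\varepsilon=\delta_{t_k}$. This gives $t_{k+1}-t_k\ge\lambda\ge1/(26(1+\delta_{t_k}))$. By Lemma 3.4, $O(D/\sqrt{\ln D})$ iterations start in curved cells.

In a straight cell we can take $\varepsilon=1/D$. Then $1/(1-\lambda)\ge D/124$, so $t_{k+1}-t_k\ge\frac12\ln D$. There are at most $2T/\ln D$ such iterations, which completes the proof. □

## 5 A lower bound for path following algorithms

We describe the examples by inequalities in free variables $y$, with repetitions allowed. The feasible sets are bounded and have points at which all inequalities are strict. The vector $x$ of slacks is then an injective affine function of $y$, so each example has the form of Section 2. We write $y(\alpha)$ for the central point and

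$$V(\alpha)=p(x(\alpha))-p(x(0)).$$

This function is nondecreasing.

Fix $\Gamma\ge1$ and let $K=\lceil5\Gamma\rceil$. An *$(M,\Lambda)$-staircase* is a problem with $M$ distinguished variables $z_1,\dots,z_M$ and thresholds $1=\sigma_0<\sigma_1<\dots<\sigma_M=\Lambda$. We require that each $z_j$ and $1-z_j$ be a slack, and that on the central path

$$1-z_j\le1/K\quad\text{for }\alpha\le\sigma_{j-1},\qquad z_j\le1/K\quad\text{for }\alpha\ge\sigma_j .$$

**Lemma 5.1** *In an $(M,\Lambda)$-staircase, let a $\Gamma$-trajectory to $\Lambda$ consist of finitely many nonconstant polynomial arcs. Then their degrees add up to at least $M/7$.*

*Proof.* Each $z_j$ is at least $4/5$ at the start of the trajectory and at most $1/5$ at its end. Choose a point $y^j$ of the trajectory at which $z_j=1/2$, and let $\alpha$ be such that its slack vector lies in $\mathcal U(\alpha)$. Then $\alpha>\sigma_{j-1}$, so $z_i\le1/5$ at $y^j$ for all $i<j$. Thus for $i<j$ the values of $z_i$ at $y^i$ and $y^j$ differ by at least $3/10$.

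Parametrize an arc of degree $d$ over $[-1,1]$, and substitute $\cos\phi$ for the parameter. Each $z_i-1/2$ becomes a trigonometric polynomial of degree at most $d$, bounded by $1/2$ in absolute value. Bernstein's inequality gives $|dz_i/d\phi|\le d/2$. The points $y^j$ on this arc therefore have angles in $[0,\pi]$ at least $3/(5d)$ apart, and there are at most $1+5\pi d/3\le7d$ of them. □

**The first staircase.** As in [4], we use repeated redundant inequalities to push the central point.

**Lemma 5.2** *For each integer $m\ge1$ there is an $(m,2)$-staircase with at most $18K^2m^3$ inequalities and $V(4)\le8Km^2$.*

*Proof.* For $j=1,\dots,m$ let $F_j=K(2m+2j-1)\le4Km$. Impose $0\le z_j\le1$ and $F_j^2$ copies of $z_j\ge-F_j$, and take the cost $2Km\sum_jz_j$. The central point solves

$$2Km\,\alpha=\frac1{z_j}-\frac1{1-z_j}+\frac{F_j^2}{F_j+z_j}.$$

The right-hand side decreases in $z_j$, and its last term lies in $[F_j-1,F_j]$. So it is at most $F_j+K$ at $z_j=1/K$, and at least $F_j-K$ at $z_j=1-1/K$. This gives a staircase with $\sigma_j=1+j/m$.

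By the definition of the central point, $V(\alpha)\le\alpha\,(c^Ty(0)-c^Ty(\alpha))\le2Km^2\alpha$. □

**Doubling a staircase.** In a product of two staircases with costs of very different sizes, the path climbs one after the other. But the first factor goes on raising the barrier while the second is climbed. We prevent this with three extra inequalities, which halt the central path of a factor after its last step.

**Lemma 5.3** *Consider an $(M,\Lambda)$-staircase with $\Lambda\ge2$, $n$ inequalities and variation $V$. Let $\Lambda'=36\Lambda^2$. There is a $(2M,\Lambda')$-staircase with $2n+6$ inequalities whose variation $V'$ satisfies*

$$V'(2\Lambda')\le2V(2\Lambda)+2\ln n+4\ln\Lambda'.$$

*Proof.* Let $c^Ty$ be the cost and $y(\cdot)$ the central path of the given problem. Define $G(a)=c^Ty(a)+1/a$ for $a>0$. Since the cost decreases along the path,

$$G(a)-G(a')\ge1/a-1/a'\qquad\text{for }a<a'.\tag{6}$$

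Add a variable $v$ and the inequalities

$$v\ge c^Ty,\qquad v\ge G(2\Lambda),\qquad v\le G(1/3),$$

and replace the cost by $v/2$. We call this the *halted problem*. Its feasible set is bounded, and $(y(1),G(1))$ satisfies all its inequalities strictly.

Let $(y,v)$ be its central point for the parameter $\alpha\ge0$, and set $a=1/(v-c^Ty)$. The optimality condition in $y$ says that $y=y(a)$. Hence $v=G(a)$ and $1/3<a<2\Lambda$. The optimality condition in $v$ is

$$\frac\alpha2=a+\frac1{G(a)-G(2\Lambda)}-\frac1{G(1/3)-G(a)}.\tag{7}$$

This defines $\alpha$ as a strictly increasing function $\alpha(a)$. By (6), $\alpha(1)>1$ and $\alpha(\Lambda)<6\Lambda$. So the halted problem is an $(M,6\Lambda)$-staircase, with thresholds $1,\alpha(\sigma_1),\dots,\alpha(\sigma_{M-1}),6\Lambda$.

We bound its barrier variation between $0$ and $\alpha$ term by term.

- The original slacks contribute at most $V(2\Lambda)$, because $a<2\Lambda$.
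- The slack $v-c^Ty=1/a$ contributes at most $\ln(6\Lambda)$.
- The slack $G(1/3)-v$ increases, so its contribution is not positive.
- For the slack $\xi(\alpha)=v-G(2\Lambda)$, equation (7) shows that $1/\xi(\alpha)-\alpha/2$ decreases. Also $\xi(0)\le G(1/3)-G(2\Lambda)\le3n+3\le6n$. So $\xi(0)/\xi(\alpha)\le1+3n\alpha$.

For $\alpha\le2\Lambda'$ the total is at most $V(2\Lambda)+\ln(6\Lambda)+\ln(7n\Lambda')$.

Now take the product of two copies of the halted problem, dividing the cost of the second by $6\Lambda$. At the parameter $\alpha$, the copies are at their central points for $\alpha$ and $\alpha/(6\Lambda)$. The product is therefore a $(2M,\Lambda')$-staircase, and

$$V'(2\Lambda')\le2V(2\Lambda)+2\ln n+3\ln\Lambda'+\ln49 .$$

Since $\Lambda'\ge49$, the proof is complete. □

**Theorem 5.4** *For each $\Gamma\ge1$ there is a constant $c_\Gamma>0$ with the following property. For every sufficiently large $\Delta$ there are a linear program with bounded feasible set and a parameter $\bar\alpha$ such that:*

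i) $p(x(\bar\alpha))-p(\theta)\le\Delta$;

ii) *every polygonal $\Gamma$-trajectory to $\bar\alpha$ has at least $c_\Gamma\Delta/\sqrt{\ln\Delta}$ segments;*

iii) *the same bound holds for the sum of the degrees of every piecewise polynomial $\Gamma$-trajectory to $\bar\alpha$.*

*Proof.* Let $l\ge1$ be an integer. Start from Lemma 5.2 with $m=\lceil\sqrt l\,\rceil$, and apply Lemma 5.3 $l$ times. After $k$ applications we have an $(m2^k,\Lambda_k)$-staircase with $n_k$ inequalities, where

$$36\Lambda_k=72^{2^k},\qquad n_k+6=2^k(n_0+6).$$

Let $W_k$ be its variation at $2\Lambda_k$. Lemma 5.3 gives

$$\frac{W_{k+1}}{2^{k+1}}\le\frac{W_k}{2^k}+\frac{\ln n_k}{2^k}+4\ln72 .$$

Summing over $k<l$, we obtain for an absolute constant $C\ge1$

$$W_l\le2^l\big(8Km^2+2\ln(2n_0+12)+18\,l\big)\le CK\,l\,2^l .$$

Choose the largest $l$ with $CKl2^l\le\Delta$, and set $\bar\alpha=\Lambda_l$. Then (i) holds. Moreover, $4CKl2^l>\Delta$ and $l\le\log_2\Delta$, so

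$$M=m2^l\ge\frac{\Delta}{4CK\sqrt{\log_2\Delta}}.$$

Lemma 5.1 now gives (ii) and (iii). □

For fixed $\Gamma$, these problems have $O(\Delta\sqrt{\ln\Delta})$ inequalities. Taking $\Gamma=3$ shows that Theorem 4.3 is tight.

## 6 The primal-only algorithm

We now turn to Algorithm 5.1 of [8]. We allow $j\ge1$ corrector steps per iteration; the predictor-corrector method of [8] has $j=1$.

**Algorithm 6.1** *One iteration. Given $\beta\in(0,1/2)$, and $x,\alpha$ with $\delta(x,\alpha)\le\beta$.*

- Compute $c_p=P_{AX}Xc$ and $e_p=P_{AX}e$.
- For $\gamma\in(0,1]$ let $\kappa=\alpha c_p-\gamma e_p$, and define
$$x^+=x(e-\kappa),\qquad s^+=\frac{\gamma e+\kappa}{\alpha x},\qquad\alpha^+=\alpha/\gamma .$$
- Choose $\gamma$ such that $x^+>0$ and $\delta(x^+,s^+,\alpha^+)=\beta$.
- Take $j$ centering steps from $x^+$ with parameter $\alpha^+$.

The vector $s^+$ is a dual slack. With $\bar h=\bar h(x,\alpha)$ we have $\kappa=(1-\gamma)e_p-\bar h$, and the residual $\omega=\alpha^+x^+s^+-e$ satisfies

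$$\gamma\omega=\kappa\big((1-\gamma)e-\kappa\big)=(1-\gamma)^2e_p(e-e_p)+(1-\gamma)\bar h(2e_p-e)-\bar h^2 .$$

Let $\sigma=\delta(x,\alpha)$, and let $\varepsilon=\|e_p-e_N\|$ for any index set $N$. Then

$$\gamma\|\omega\|\le(1-\gamma)^2\varepsilon(1+\varepsilon)+(1-\gamma)(1+2\varepsilon)\sigma+\sigma^2 .\tag{8}$$

At $\gamma=1$ the pair $(x^+,s^+)$ is interior and $\|\omega\|<\beta$. By continuity, it stays interior while $\gamma$ decreases to the largest root of $\|\omega\|=\beta$.

**The conjecture.** Gonzaga and Cardia conjectured that for $j=1$ the iterates satisfy $\delta(x^k,s^k,\alpha^k)\to0$. Since $\delta(x,s,\alpha)\ge\delta(x,\alpha)$ for every dual slack, the next theorem refutes this.

**Theorem 6.2** *Repeat Algorithm 6.1 on the problem $\min\{x_1;\ x_1+x_2=1,\ x\ge0\}$, and let $\beta_j=\beta^{2^j}$. From any admissible start all iterations are well defined, and for any admissible choice of the roots $\gamma_k$,*

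$$\delta(x^k,\alpha^k)\to\beta_j,\qquad \gamma_k\to\frac{\beta_j(1-\beta_j)}{\beta+\beta_j}>0 .$$

*For $j=1$ the limits are $\beta^2$ and $\beta(1-\beta)$.*

*Proof.* Let $q=x_1/x_2$, so that $(1,-q)$ spans $\mathcal N(AX)$. Then $\alpha c_p=a(1,-q)$, $e_p=g(1,-q)$ and $\bar h=\eta(1,-q)$, where

$$a=\frac{\alpha x_1}{1+q^2},\qquad g=\frac{1-q}{1+q^2},\qquad \eta=g-a .$$

With $\kappa_1=a-\gamma g$,

$$\gamma\omega_1=\kappa_1\big((1-\gamma)(1-g)+\eta\big),\qquad \gamma\omega_2=-q\kappa_1(1-\gamma+q\kappa_1).\tag{9}$$

As $\gamma\to0$ we have $|\omega_2|\to\infty$. So a root exists, and the largest root is admissible.

By (8) with $N=\emptyset$ and $\varepsilon\le\sqrt2$, all roots are bounded away from $1$. Hence $\alpha^k\to\infty$. By Lemma 2.1, $\alpha x_1\le6$ at every point visited, including the intermediate ones. At these points, therefore, $q\to0$, $g\to1$ and $\eta=1-\alpha x_1+o(1)$.

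A centering step multiplies $x_1$ by $1+\eta$, and so replaces $\eta$ by $\eta^2+o(1)$. Dual feasibility gives $s_1^+=1+s_2^+$, and $s_2^+\le(1+\beta)/(\alpha^+x_2^+)\to0$. So the value of $\eta$ at $(x^+,\alpha^+)$ is $-\omega_1+o(1)$. If $\eta_k$ is the value at the start of iteration $k$ and $\omega$ is the residual of that iteration, then

$$\eta_{k+1}=\omega_1^{2^j}+o(1).\tag{10}$$

The centering step is Newton's method for the function $\xi\mapsto\alpha-1/\xi+1/(1-\xi)$, which is increasing and concave on $(0,1/2)$. For large $k$ the step therefore ends at or to the left of the root, and $\eta_k\ge0$. Since $1-g\ge q$ for $q\le1$, equation (9) gives

$$\Big|\frac{\omega_2}{\omega_1}\Big|\le(1+o(1))\,\frac{(1-\gamma_k)q}{(1-\gamma_k)q+\eta_k}.\tag{11}$$

In particular $\liminf\omega_1^2\ge\beta^2/2$, and $\liminf\eta_k>0$ by (10). Using (11) again, $\omega_2\to0$. So $|\omega_1|\to\beta$ and $\eta_k\to\beta_j$, which is the first limit.

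By (9), every accumulation point $\gamma$ of $(\gamma_k)$ satisfies $\beta\gamma=\beta_j|1-\beta_j-\gamma|$. The only solution in $[0,1]$ is the stated one. □

In this example $\alpha^kx_1^k\to1-\beta_j$, so the cost also converges only linearly. Moreover $p(x(\bar\alpha))-p(\theta)=\ln\bar\alpha+O(1)$. The number of iterations is thus proportional to the barrier variation, as it is for short steps.

**An optimal primal-only algorithm.** The obstacle is the term with $\sigma$ in (8). It is enough to make $\sigma$ very small from time to time.

Assume $r\bar\alpha>\beta^2$. Start from $x=\theta$ and $\alpha=\beta^2/r$, and let

$$T=\ln(r\bar\alpha/\beta^2),\qquad R=\lceil\sqrt{\ln(2+T)}\,\rceil .$$

A *round* consists of $R$ centering steps followed by $R$ iterations of Algorithm 6.1 with $j=1$. In each iteration, $\gamma$ is decreased from $1$ until $\|\omega\|=\beta$ or $\alpha^+=\bar\alpha$. We repeat rounds, and stop after the iteration that reaches $\bar\alpha$.

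**Theorem 6.3** *If $p(x(\bar\alpha))-p(\theta)\le\Delta$ and $\Delta\ge2$, this method finds $x$ with $\delta(x,\bar\alpha)\le\beta^2$ in $O(\Delta/\sqrt{\ln\Delta})$ predictor and centering steps. The constant depends only on $\beta$.*

*Proof.* In this proof all constants, including $D_0$, may depend on $\beta$. By Lemma 2.2, $D$ has the order of $\Delta$. The number of steps is at most $R$ plus three times the number of iterations, and $R=O(\sqrt{\ln D})$. So it suffices to count iterations, and we may ignore the last round.

Consider an iteration starting at $(x,\alpha_t)$, and let $z=x/x_t$. Then $\bar h=P_{AX}(e-z)$. The vector $z(e-u_t)$ is orthogonal to $\mathcal N(AX)$, and $u_t/z$ belongs to $\mathcal N(AX)$. Hence

$$e_p=\bar h+u_t/z+P_{AX}\big((z-z^{-1})u_t\big).$$

By Lemma 2.1, $\|z-e\|\le3\sigma$ and $z\ge e/2$. It follows that

$$\|e_p-u_t\|\le\sigma(1+15\delta_t).\tag{12}$$

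Use (8) with $N=\emptyset$ and $\sigma\le\beta^2$. By (12), $\varepsilon=O(1+\delta_t)$, so $1-\gamma\ge c_0/(1+\delta_t)$ for a constant $c_0>0$. Thus Lemma 3.4 applies. If $T<\sqrt D$, its first bound gives $O(D^{3/4})$ iterations, and we are done.

Assume $T\ge\sqrt D$. The first iteration of each round then has $\sigma\le2^{-2^R}\le D^{-2}$. We separate three kinds of rounds.

- *The round starts in a straight cell.* Here $\delta_t\le\sqrt D+1$, and (12) gives $\varepsilon\le2/D$ for the set $N$ of Theorem 3.3. By (8), the first iteration has $\gamma=O(1/D)$, so it advances $t$ by at least $\frac12\ln D$. These rounds contain $O(RD/\ln D)$ iterations.
- *All iterations of the round start in one curved cell.* By Lemma 3.4, these rounds contain $O(D/\sqrt{\ln D})$ iterations.
- *The round starts in a curved cell and leaves it.* This happens at most once for each cell, and there are $O(D^{3/4})$ cells. These rounds contain $O(RD^{3/4})$ iterations.

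Each count is $O(D/\sqrt{\ln D})$, completing the proof. □

The points $x^+$ for $\gamma$ between its chosen value and $1$ form a segment that starts at $x(e+\bar h)$. The iterates of this method therefore lie on a polygonal $3$-trajectory with at most two segments per step. By Theorem 5.4, the bound in Theorem 6.3 is also tight.
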